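# A 1.025-Approximation Algorithm for Random MAX-3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized polynomial time algorithm which, on a uniformly random 3SAT formula with any number of clauses, finds with high probability an assignment within a factor 1.025 of the optimum.

## 1 Introduction

Unless P = NP, the worst case approximation ratio 8/7 for MAX-3SAT cannot be improved [H01]. Random formulas are easier. Fernandez de la Vega and Karpinski obtained for them the ratio 9/8 [FK02] and then 1.0957 [FK07], at every clause density. Interian [I04] reached 10/9.5 ≈ 1.0526 by setting the variables one after another by majority. This is the best ratio known to us that holds at all densities. We lower it to 1.025.

Our algorithm starts with Interian's rule. At low and intermediate densities it then switches to choosing a variable whose unit clauses are most unbalanced. This refines the unit clause heuristic of Chao and Franco [CF86], which was applied to random MAX-2SAT in [CGHS04]. The imbalances perform random walks, and a second moment identity for these walks gives closed form bounds on the number of violated clauses.

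To bound the optimum we use the interpolation method [FL03, PT04], applied directly to the minimum number of violated clauses as in [BGT13, AM12] and recently in [V26]. The inequality we need is a zero temperature case of the known replica symmetric bound, with non-integer fields as in [MZ97]. We include its short proof and evaluate it in closed form.

## 2 Approximation on Random Instances

An R3SAT formula $F$ has $n$ variables and $m$ independent clauses, each made of three independent uniform literals. Put $\rho=m/n$. Write $m_X(F)$ for the number of clauses satisfied by an assignment $X$, and $m(F)=\max_X m_X(F)$.

Following [FK07], a randomized algorithm approximates MAX-R3SAT within ratio $\alpha$ if its output $X$ satisfies
$$m(F)\le \alpha\, m_X(F) \tag{1}$$
with probability at least 3/4, and with probability tending to 1 as $n\to\infty$ for each fixed $\rho$. The probability is over both the formula and the algorithm. We abbreviate "with probability tending to 1" to w.h.p., and write $x^+=\max(x,0)$.

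## 3 Main Result

**Theorem.** *MAX-R3SAT has a randomized polynomial time approximation algorithm with ratio $1.025$. The probability that (1) fails tends to 0 as $n\to\infty$, uniformly in $m$.*

Section 4 contains the algorithm and its analysis, except for one limit lemma which is proved in Section 5.

## 4 A 1.025-Approximation Algorithm for R3SAT

The algorithm discards the clauses with a repeated variable and then sets one variable per step. After each step it removes satisfied clauses and false literals. It has two parameters, $t_0$ and $b$.

**Phase 1** (the first $\lfloor t_0n\rfloor$ steps). Take the next variable in index order. Give it the value which satisfies more of the remaining clauses, tossing a coin in case of a tie.

**Phase 2** (the other steps). Each unset variable $x$ has a counter $D(x)$, initially 0. We call $|D(x)|$ the *level* of $x$. A unit clause on $x$ adds 1 to $D(x)$ if it is positive and subtracts 1 if it is negative, except that a counter at level $b$ no longer moves. The unit clauses left by Phase 1 are counted in input order, and later ones as they appear. At each step, take the first unset variable of highest level. Set it to true if $D(x)\ge0$ and to false otherwise.

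| Density | $t_0$ | $b$ |
|---|---|---|
| $5\le\rho<11$ | $1/\rho$ | 2 |
| $11\le\rho<36$ | 0.38 | 3 |
| $\rho\ge36$ | 1 | not used |

If $\rho<5$, we first add random clauses until there are $5n$, and shuffle the clauses. If $m\le\log n$, or if $n$ is below a suitable absolute constant, we use exhaustive search over the variables that occur.

Until the end of Section 4.6, assume that $m/n$ tends to a finite limit $\rho\ge5$ and that one row of the table is used throughout. Let $V=m-m_X(F)$. We shall find $E$ and $\ell$ such that w.h.p.
$$V\le (E+o(1))n,\qquad m-m(F)\ge(\ell-o(1))n,$$
and
$$E<R:=\frac{\rho+40\ell}{41}. \tag{2}$$
Inequality (2) says that $(\rho-\ell)/(\rho-E)<41/40=1.025$.

### 4.1 A Bound on the Optimum

**Lemma 1.** *For $0\le\gamma\le1$ put*
$$\kappa_j=\frac{3\rho}4\Big(1-\frac{2j\gamma}{j+1}+\frac{j\gamma^2}{j+2}\Big),\qquad \sigma=\sqrt{\kappa_2},$$
$$L(\rho,\gamma)=\rho\Big(\frac18-\frac{\gamma^2}8+\frac{\gamma^3}{16}\Big)-\frac1{\sqrt{2\pi}}\Big(\sigma-\frac{\kappa_4}{24\sigma^3}+\frac{\kappa_6}{240\sigma^5}\Big).$$
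*Then w.h.p. $m-m(F)\ge(L(\rho,\gamma)-o(1))n$.*

**Proof.** Let $p(y)=(1-\gamma y)/2$, and let $u\in[0,1]$ satisfy $\Pr(u>y)=p(y)^2$ for $0\le y<1$. For $0\le\theta\le1$, form a weighted formula from

- Poisson$(\theta\rho n)$ random 3-clauses of weight 1, and
- Poisson$(3(1-\theta)\rho n)$ random unit clauses, with independent weights distributed as $u$.

The cost of an assignment is the weight it violates. Let $v(\theta)$ be the expected minimum cost.

Call a literal *$y$-false* if it is false in every assignment whose cost is at most the minimum plus $y$. Let $f(y)$ be the fraction of such literals. A new clause raises the minimum by more than $y$ exactly when its weight exceeds $y$ and all its literals are $y$-false. Differentiating the Poisson probabilities therefore gives
$$v'(\theta)=\rho n\,\mathbf E\int_0^1(f^3-3p^2f)\,dy\ \ge\ -2\rho n\int_0^1p^3dy,$$
because $f^3-3p^2f+2p^3=(f-p)^2(f+2p)\ge0$.

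At $\theta=0$ the variables can be optimized separately. Let $S_+$ and $S_-$ be the total weights on the two literals of a variable, and put $S=S_+-S_-$. Since $\min(S_+,S_-)=(S_++S_--|S|)/2$, we get
$$\frac{v(1)}n\ge\rho\int_0^1\Big(\frac32p^2-2p^3\Big)dy-\frac12\mathbf E|S|.$$
The integral equals $1/8-\gamma^2/8+\gamma^3/16$.

We have $\kappa_j=3\rho\,\mathbf Eu^j$. The inequalities $\cos x\ge1-x^2/2+x^4/24-x^6/720$ and $e^x\ge1+x$ give
$$\mathbf E\cos(\tau S)=e^{-3\rho\mathbf E(1-\cos\tau u)}\ge e^{-\sigma^2\tau^2/2}\Big(1+\frac{\kappa_4\tau^4}{24}-\frac{\kappa_6\tau^6}{720}\Big).$$
Substituting in $\mathbf E|S|=\frac2\pi\int_0^\infty(1-\mathbf E\cos\tau S)\tau^{-2}d\tau$ yields $v(1)\ge nL(\rho,\gamma)$.

Adding or replacing one clause changes $m-m(F)$ by at most 1. Hence its mean is $v(1)+o(n)$, and Azuma's inequality finishes the proof. □

### 4.2 The Limiting Equations

Let $H_\Lambda$ be the difference of two independent Poisson$(\Lambda/2)$ variables, and let $\delta(\Lambda)=\frac12\Pr(H_\Lambda\in\{0,1\})$. Time $t$ will correspond to step $tn$. Define $q(t)$ by $q(0)=0$ and
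$$q'=\tfrac12-\delta(3\rho z^2)\ \text{ on }[0,t_0],\qquad q'=\tfrac12\ \text{ on }[t_0,1],$$
where $z=1-t+q$. On $[0,t_0]$ we have $z'=-\frac12-\delta$, so $1-t\le z\le1-t/2$.

**Lemma 2.** *We have $\delta(3\rho z^2)\le0.2304/(z\sqrt\rho)$. If $3\rho z^2\ge11$, then also $\delta(3\rho z^2)\ge0.2275/(z\sqrt\rho)$.*

**Proof.** Fourier inversion and the substitution $v=\sin(\theta/2)$ give
$$\delta(\Lambda)=\frac1{2\pi}\int_0^\pi e^{-\Lambda(1-\cos\theta)}(1+\cos\theta)\,d\theta=\frac2\pi\int_0^1e^{-2\Lambda v^2}\sqrt{1-v^2}\,dv.$$
The square root lies between $1-v^2/2-v^4/2$ and 1, and this polynomial is negative for $v>1$. Extending the integrals to infinity, we get
$$1-\frac1{8\Lambda}-\frac3{32\Lambda^2}\le\sqrt{2\pi\Lambda}\,\delta(\Lambda)\le1.$$
Both bounds follow. □

Put
$$q_0=q(t_0),\quad q_1=q(1),\quad s(t)=3\rho q(t)^2,\quad s_0=s(t_0),\quad d=t_0-2q_0=2\int_0^{t_0}\delta\,dt.$$
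On $[t_0,1]$ we have $q=(t-d)/2$, and we put
$$r=s'=3\rho q,\qquad J=(1-t)r.$$
Here $r$ will be the rate at which an unset variable receives unit clauses, and $J$ the number of unit clauses created per step.

Consider the continuous time simple random walk with jump rate 1, started at 0 and stopped at $\pm b$. Let $G$ be the generator of its absolute value. This chain goes from 0 to 1 at rate 1, and from $j$ to each of $j\pm1$ at rate $1/2$ for $0<j<b$.

A *trajectory* consists of a nonnegative Lipschitz vector $y(t)=(y_0,\dots,y_b)$ and a measurable probability vector $a(t)=(a_0,\dots,a_b)$ on $[t_0,1]$ such that:

- $y(t_0)$ is $1-t_0$ times the law of the chain at time $s_0$;
- $y'=r\,yG-a$;
- $a_j=0$ whenever $y_l>0$ for some $l>j$.

Statements about derivatives and about $a$ are meant almost everywhere. The vector $y$ describes the levels of the unset variables, and $a$ the level of the variable being set. Note that $\sum_jy_j=1-t$. Put $A_j=\int_{t_0}^1a_j\,dt$, and define the *cost* of the trajectory as
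$$\mathcal C=\rho q_1^3-\frac12\sum_j jA_j. \tag{3}$$

**Lemma 3.** *If $t_0=1$, then w.h.p. $V=(\rho q_1^3+o(1))n$. If $t_0<1$ and every trajectory has cost at most $E$, then w.h.p. $V\le(E+o(1))n$.*

The proof is in Section 5. The next lemma collects the properties of trajectories that we need. Let $h(s)$ be the probability that the walk has stopped by time $s$. Put $M_2=2+\sqrt2$, $M_3=4+2\sqrt3$ and
$$K_b(s)=M_bh(s)+\int_0^sh,\qquad g_b(\rho)=\frac{4\big((0.366\rho-M_b)^+\big)^{3/2}}{3\sqrt{1.5\rho}}.$$

**Lemma 4.** *For $b\in\{2,3\}$, every trajectory has the following properties.*

*(i) $y_{b-1}/2\le(1-t-y_b)/M_b$. If $b=3$, then also $y_1\le\sqrt3\,y_0$.*

*(ii) $a_0\le(1-J)^+$, and $a_0=0$ unless $y_0=1-t$.*

*(iii) If $d\ge0.0125$, then $\sum_jj^2A_j=2\rho(q_1^3-q_0^3)-W$, where $W\le(1-t_0)K_b(s_0)+g_b(\rho)$.*

**Proof.** (i) For $b=2$, the function $u=\sqrt2y_0-y_1$ satisfies
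$$u'=-r(1+1/\sqrt2)u-\sqrt2a_0+a_1.$$
If $u<0$, then $y_1>0$, so $a_0=0$ and $u'\ge0$. Thus $u$ stays nonnegative if it starts so. The same argument with $a=0$, applied to the law of the chain, shows that $u(t_0)\ge0$. Hence $y_0+y_1\ge M_2y_1/2$.

For $b=3$, put $\lambda=1+\sqrt3/2$ and
$$u=y_0-y_2,\qquad v=y_1-\sqrt3y_2,\qquad w=\sqrt3y_0-y_1.$$
Then
$$\begin{aligned}u'&=-ru-a_0+a_2,\\ v'&=r(u-\lambda v)-a_1+\sqrt3a_2,\\ w'&=r(u/2-\lambda w)-\sqrt3a_0+a_1.\end{aligned}$$
As before, we obtain $u\ge0$ and then $v,w\ge0$. Hence $y_0+y_1+y_2\ge M_3y_2/2$.

(ii) If $a_0>0$, the other levels are empty and $y_0=1-t$. Since $y_0\le1-t$ everywhere, at such times $-1=y_0'=-J-a_0$.

(iii) The generator maps the function $j^2$ to 1 below level $b$ and to 0 at level $b$. Integrating the derivative of $\sum j^2y_j$ gives
$$\sum_jj^2A_j=(1-t_0)s_0+\int_{t_0}^1J-W,\qquad W=(1-t_0)\int_0^{s_0}h+\int_{t_0}^1ry_b.$$
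Integration by parts shows that
$$(1-t_0)s_0+\int_{t_0}^1J=\int_{t_0}^1s=2\rho(q_1^3-q_0^3). \tag{4}$$
Where $y_b>0$ we have $y_b'=ry_{b-1}/2-1$, and elsewhere $y_b'=0$. By (i), in both cases
$$M_by_b'+ry_b\le(J-M_b)^+.$$
Therefore $\int ry_b\le M_b(1-t_0)h(s_0)+\int(J-M_b)^+$. Finally, $J\le1.5\rho(t-0.0125)(1-t)$. This parabola has maximum below $0.366\rho$, so the last integral is at most $g_b(\rho)$. □

### 4.3 The Case of "High" Values of ρ

Let $\rho\ge36$ and $t_0=1$. As long as $z\ge0.4$, Lemma 2 gives $\delta\le0.096$ and hence $z\ge0.404$. So $z\ge0.4$ throughout, and the lower bound of Lemma 2 applies. With $\varepsilon=\rho^{-1/2}\le1/6$, we get
$$q_1\le\frac12-0.2275\,\varepsilon\int_0^1\frac{dt}{1-t/2}\le\frac12-0.315\,\varepsilon.$$
By Lemma 3 we can take $E=\rho(1/8-0.23625\varepsilon+0.149\varepsilon^2)$. Lemma 1 with $\gamma=0$ allows $\ell=\rho(1/8-0.3455\varepsilon)$. Then
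$$(R-E)/\rho\ge0.02134-0.1009\,\varepsilon-0.149\,\varepsilon^2>0,$$
which proves (2).

### 4.4 The Case of "Small" Values of ρ

Let $5\le\rho\le11$, $t_0=1/\rho$ and $b=2$.

**The first phase.** From $z\ge0.8$ we get $\delta\le0.129$. Hence $z\ge0.874$, and so $3\rho z^2\ge11$. Lemma 2 now gives $0.068\le\delta\le0.118$. In particular $1/z\ge1+0.56t$. It follows that
$$\frac{0.382}\rho\le q_0\le\frac{0.432}\rho,\qquad d_-:=\frac{0.455}{\rho^{3/2}}\Big(1+\frac{0.28}\rho\Big)\le d\le\frac{0.236}\rho.$$
Note that $d_->0.0125$. Since $j=(j^2+2)/3$ for $j=1,2$, formula (3) and Lemma 4(iii) give
$$\mathcal C=\frac\rho{12}(1-d)^3+\frac{\rho q_0^3}3-\frac{1-t_0}3+\frac{A_0}3+\frac W6. \tag{5}$$

Using $(1-d)^3\le1-3d_-+3d_-^2$, the first term is at most
$$\frac\rho{12}-\frac{0.11375}{\rho^{1/2}}-\frac{0.0318}{\rho^{3/2}}+\frac{0.058}{\rho^2}.$$
The second term is at most $0.027/\rho^2$.

The chain is at level 1 at time $s$ with probability at most $s$, so $h(s)\le s^2/4$. As $s_0\le0.56/\rho$, we obtain
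$$W/6\le0.046/\rho^2+g_2(\rho)/6.$$
It remains to bound $A_0$.

**Steps at level 0 before time $1-1/\rho$.** The function $J$ is concave, and
$$J(t_0)\ge1.146(1-1/\rho)\ge1-0.42/\rho,$$
$$J\Big(\frac9{8\rho}\Big)\ge3\cdot0.4445\cdot0.775>1,\qquad J\Big(1-\frac1\rho\Big)\ge3\Big(\frac12-\frac{0.618}\rho\Big)>1.$$
By Lemma 4(ii), these times contribute at most $\frac12\cdot\frac{0.42}\rho\cdot\frac1{8\rho}<0.027/\rho^2$ to $A_0$.

**Steps at level 0 after time $1-1/\rho$.** Let $Y=y_0-(y_1+y_2)/2$. Then
$$Y'=-\tfrac32r\,(y_0-y_1/2)+\tfrac12-\tfrac32a_0\le-\tfrac32rY+\tfrac12.$$
The same calculation for the chain gives $Y(t_0)\le e^{-3s_0/2}$. Put $\omega=\sqrt{3s/2}=\sqrt{4.5\rho}\,q$. Solving the differential inequality gives
$$Y\le e^{-\omega^2}+\frac{e^{-\omega^2}}{\sqrt{4.5\rho}}\int_0^\omega e^{x^2}dx.$$

**Claim.** *If $\omega^2\ge3$, then $\int_0^\omega e^{x^2}dx\le e^{\omega^2}(1+\omega^{-2})/(2\omega)$.*

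**Proof of the claim.** At $\omega=\sqrt3$ the left side is $\sqrt3\sum_{k\ge0}3^k/(k!(2k+1))<7.4$, and the right side exceeds 7.7. The derivative of the right side is $e^{\omega^2}\big(1+(\omega^2-3)/(2\omega^4)\big)\ge e^{\omega^2}$. □

Thus, whenever $\omega^2\ge3$,
$$Y\le B(q):=e^{-\omega^2}+\frac{1+\omega^{-2}}{9\rho q}.$$
In this range $B$ is decreasing and convex. For $0\le\varepsilon\le1/\rho$ we have
$$q(1-\varepsilon)\ge \tilde q(\varepsilon):=\tfrac12(1-\varepsilon-0.236/\rho)\ge0.3764,$$
and $4.5\rho\,\tilde q(\varepsilon)^2\ge0.637\rho>3$. So $Y(1-\varepsilon)\le B(\tilde q(\varepsilon))$.

At $\varepsilon=1/\rho$, these bounds give $\rho B(\tilde q(\varepsilon))\le\rho e^{-0.637\rho}+0.39<1$.

For $\varepsilon\le0.4/\rho$, we have $\tilde q(\varepsilon)\ge\frac12-0.32/\rho\ge0.436$ and $4.5\rho\,\tilde q(\varepsilon)^2\ge1.125\rho-1.4$. Hence
$$B(\tilde q(\varepsilon))\le\xi(\rho):=e^{-(1.125\rho-1.4)}+\frac{1+(1.125\rho-1.4)^{-1}}{4.5\rho-2.88}.$$
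The function $\rho\xi(\rho)$ is decreasing, and $5\xi(5)<0.39$.

So $B(\tilde q(\varepsilon))<\varepsilon$ on $(\xi,0.4/\rho]$ and at $1/\rho$. By convexity the same holds on all of $(\xi,1/\rho]$. But $a_0>0$ at time $1-\varepsilon$ requires $Y=\varepsilon$, and therefore $\varepsilon\le\xi$. At those times $J\ge1.308\rho\varepsilon$. By Lemma 4(ii), their contribution to $A_0$ is at most
$$\xi-0.654\rho\xi^2\le0.6\,\xi+0.0612/\rho.$$

Collecting the terms of (5), we find that every trajectory has cost at most
$$E_2(\rho)=\frac\rho{12}-\frac13-\frac{0.11375}{\rho^{1/2}}+\frac{0.354}\rho-\frac{0.0318}{\rho^{3/2}}+\frac{0.14}{\rho^2}+\frac{\xi(\rho)}5+\frac{g_2(\rho)}6. \tag{6}$$

### 4.5 The Case of "Intermediate" Values of ρ

Let $11\le\rho\le36$, $t_0=0.38$ and $b=3$.

**The first phase.** From $z\ge0.62$ we get $\delta\le0.113$, then $z\ge0.76$, and then $\delta\le0.1$. Thus $1-0.6t\le z\le1-t/2$ and $3\rho z^2\ge11$. Integrating the bounds of Lemma 2 gives
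$$0.16\le0.19-\frac{0.0994}{\sqrt\rho}\le q_0\le\bar q:=0.19-\frac{0.0958}{\sqrt\rho}.$$
In particular,
$$s_0\ge0.84,\qquad d\ge0.03,\qquad J\ge1.5\rho(t-0.06)(1-t).$$
Since $j=(j^2+6)/5$ for $j=2,3$, formula (3) and Lemma 4(iii) give
$$\mathcal C=\frac\rho5(4q_1^3+q_0^3)-\frac{3(1-t_0)}5+\frac{A_1+3A_0}5+\frac W{10}. \tag{7}$$

**Steps at levels 0 and 1.** Put $\psi_j=\cos(2\pi j/5)$, $\mu=1-\psi_1$ and $\nu=-\psi_2=-\psi_3$. Then $(G\psi)_j=-\mu\psi_j$ for $j<3$, and $(G\psi)_3=0\le-\mu\psi_3$. Also $\psi_1+\nu=\sqrt5/2$. Hence $Z=\sum_j\psi_jy_j-0.56(1-t)$ satisfies
$$Z'\le-\mu rZ+(\nu+0.56-0.56\mu J)-\tfrac{\sqrt5}2a_1-(1+\nu)a_0.$$
The same calculation for the chain gives $Z(t_0)\le(1-t_0)(e^{-\mu s_0}-0.56)\le0$.

If $a_0+a_1>0$, then $y_2=y_3=0$. For $t<1$, Lemma 4(i) then gives
$$Z\ge\Big(\frac{1+\sqrt3\psi_1}{1+\sqrt3}-0.56\Big)(1-t)>0.$$
So, whatever the sign of $Z$,
$$(Z^+)'\le(\nu+0.56-0.56\mu J)^+-\tfrac{\sqrt5}2a_1-(1+\nu)a_0.$$
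Integrating, dividing by $\sqrt5/2$ and using the lower bound on $J$, we obtain
$$A_1+1.618A_0\le I(\rho):=\int_{0.38}^1\big(1.225-0.519\rho(t-0.06)(1-t)\big)^+dt.$$

Moreover, $J\ge1$ on $[0.38,0.93]$, and $J\ge1.305\rho(1-t)$ on $[0.93,1]$. Lemma 4(ii) gives $A_0\le1/(2.61\rho)$. Hence $A_1+3A_0\le I(\rho)+0.53/\rho$.

By (7), every trajectory has cost at most
$$E_3(\rho)=\frac\rho5\big(4(\bar q+0.31)^3+\bar q^3\big)-0.372+\frac{I(\rho)+0.53/\rho}5+\frac{0.62K_3(3\rho\bar q^2)+g_3(\rho)}{10}. \tag{8}$$

The function $K_3$ is explicit. With $\lambda=1+\sqrt3/2$, solving the equations of the chain gives
$$h(s)=1-\tfrac13\big((2+\sqrt3)e^{-s/M_3}-e^{-s}+(2-\sqrt3)e^{-\lambda s}\big),$$
and so
$$K_3(s)=s-(5-2\sqrt3)+\Big(1+\frac2{\sqrt3}\Big)e^{-s}-\Big(\frac8{\sqrt3}-4\Big)e^{-\lambda s}.$$

### 4.6 Comparison of the Bounds

**Lemma 5.** *$E_2$ is convex on $[5,11]$, and $E_3$ is convex on $[11,36]$. For fixed $\gamma$, the function $L(\rho,\gamma)$ is convex in $\rho$ wherever $\sigma^2\ge1/2$.*

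**Proof.** Each $g_b$ has the form $\rho\,\phi(1/\rho)$ with $\phi$ convex, and so is convex.

In (6), the terms in $\rho^{-1/2}$, $\rho^{-1}$ and $\rho^{-3/2}$ together have second derivative at least
$$\rho^{-3}\big(0.708-0.086\sqrt\rho-0.12/\sqrt\rho\big)>0.$$
The other terms are convex individually.

In (8), the cubic terms have the form $\rho(\alpha-\beta\rho^{-1/2})^3$, with second derivative $\frac34\beta\rho^{-3/2}(\alpha^2-\beta^2/\rho)>0$. The integrand of $I$ is convex in $\rho$. So is $3\rho\bar q^2$. The function $K_3$ is increasing, and $K_3''=(1+2/\sqrt3)(e^{-s}-e^{-\lambda s})\ge0$.

Finally,
$$\sqrt{2\pi}\,\rho^2\,\frac{\partial^2L}{\partial\rho^2}=\frac\sigma4+\frac{\kappa_4}{32\sigma^3}-\frac{\kappa_6}{64\sigma^5},$$
and $\kappa_6\le\kappa_4$. □

On each interval in the table below, let $\ell$ be the tangent to $L(\cdot,\gamma)$ at $\rho_*$, with both coefficients rounded down. We have $\sigma^2>1$ on all these intervals, so $\ell\le L(\cdot,\gamma)$. Take $E=E_2$ in the first four rows and $E=E_3$ in the last two.

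Since $E$ is convex and $R$ is affine, it suffices to check (2) at the endpoints. The values of $E$ are rounded up and those of $R$ down.

| Interval | $\rho_*$ | $\gamma$ | $\ell$ | $E$ at endpoints | $R$ at endpoints |
|---|---|---|---|---|---|
| [5, 6] | 5.8 | 0.65 | $0.04656\rho-0.2313$ | 0.1216, 0.1918 | 0.1234, 0.1932 |
| [6, 7] | 6.5 | 0.58 | $0.05196\rho-0.2643$ | 0.1918, 0.2672 | 0.1926, 0.2677 |
| [7, 9] | 7.5 | 0.50 | $0.05836\rho-0.3086$ | 0.2672, 0.4247 | 0.2682, 0.4308 |
| [9, 11] | 11 | 0.36 | $0.07160\rho-0.4286$ | 0.4247, 0.6124 | 0.4300, 0.6185 |
| [11, 20] | 11 | 0.36 | $0.07160\rho-0.4286$ | 0.6110, 1.4567 | 0.6185, 1.4667 |
| [20, 36] | 28 | 0.20 | $0.09209\rho-0.7876$ | 1.4567, 3.3043 | 1.5162, 3.3440 |

The entries come from substitution in Lemma 1, (6) and (8). As intermediate values, at $\rho=11,20,36$ we have $I\approx0.1854,\ 0.0857,\ 0.0451$ and $K_3(3\rho\bar q^2)\approx0.1105,\ 0.5352,\ 1.8156$. The nonzero values of $g_b$ are $g_2(11)\approx0.1571$ and $g_3(36)\approx2.4769$.

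Together with Section 4.3, this proves (2) for every finite $\rho\ge5$.

**Proof of the Theorem.** Consider any sequence of pairs $(n,m)$ with $n\to\infty$ and $m>\log n$. It has a subsequence of one of the following three kinds.

1. *$m/n$ has a finite limit and one row of the parameter table is used throughout.* This case has just been settled.

2. *$m/n\to\infty$.* By Hoeffding's inequality and a union bound, w.h.p. every assignment satisfies $(7/8+o(1))m$ clauses.

3. *$m<5n$.* The enlarged formula is random with density 5. Since $E_2(5)\le0.1216$, w.h.p. the output violates at most a fraction $0.02432+o(1)$ of its clauses. The positions of the original clauses form a uniform $m$-subset, independent of the enlarged formula and of the output. By Chebyshev's inequality the same bound holds for the original clauses. Now use $0.02432<1/41$ and $m(F)\le m$.

In each case (1) holds w.h.p. with $\alpha=1.025$. So the failure probability tends to 0 uniformly in $m$. It is below 1/4 once $n$ exceeds an absolute constant, and smaller $n$ are solved exactly. The running time is clearly polynomial. □

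## 5 Proof of Concentration

We prove Lemma 3 by deferred decisions and the differential equation method [W95, A01]. The priority rule is handled by the compactness argument used for fluid limits of queues [D95].

**Revealing the formula.** The expected number of discarded clauses is $O(1)$, so they may be ignored. At each step, reveal which remaining clauses of length at least 2 contain the chosen variable, and with which signs. In Phase 1 do the same for the unit clauses. In Phase 2 reveal the variable of every unit clause, but reveal its sign only if it moves a counter.

The choices of the algorithm depend only on revealed data and on its coins. By induction, given these, the remaining clauses of each length are independent and uniform on the unset variables. This holds for lengths 1, 2, 3 in Phase 1, and for lengths 2, 3 in Phase 2.

**Clause counts.** Fix $\eta>0$ and consider $t\le1-\eta$. Let $nc_j$ be the number of clauses of length $j$, where length 0 means violated.

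In Phase 1, the numbers of clauses of each length $j$ which contain the chosen variable with each sign are asymptotically independent Poisson variables with means $jc_j/(2(1-t))$. Given one such clause, the signed count of the others is asymptotically $H_\Lambda$, where $\Lambda=\sum_jjc_j/(1-t)$. Its literal is therefore made false with probability $f+o(1)$, where
$$f=\Pr(H_\Lambda\le-2)+\tfrac12\Pr(H_\Lambda=-1)=\tfrac12-\delta(\Lambda).$$
With $c_4=0$, the expected change of $nc_j$ in one step is
$$\frac{(j+1)fc_{j+1}-jc_j}{1-t}+o(1).$$
In Phase 2 the same expression holds for $j=2,3$, with $f=1/2$.

The changes have bounded conditional second moments. By Doob's inequality, their accumulated deviations from the conditional means are w.h.p. uniformly $o(n)$. The drift is Lipschitz, so by Gronwall's inequality the counts follow the corresponding differential equations. Substitution shows that the solution is
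$$c_j=\rho\binom3j(1-t)^jq^{3-j},$$
for which $\Lambda=3\rho z^2$. If $t_0=1$, letting $\eta\to0$ proves the first assertion of the lemma.

**Levels.** Let $t_0<1$. Phase 1 leaves $(1-t_0)s_0n+o(n)$ independent uniform unit clauses. So the number on a given unset variable is asymptotically Poisson$(s_0)$. Changing one of these clauses affects at most two counters. By Azuma's inequality, the initial level counts are w.h.p. $n\,y(t_0)+o(n)$.

Let $Q_j(i)$ be the number of unset variables at level $j$ after step $i$. Let $N_j(i)$ count the steps of Phase 2 so far which chose level $j$, and put $i_0=\lfloor t_0n\rfloor$.

In one step, a given unset variable receives one unit clause with probability $(r+o(1))/n$, and more than one with probability $O(n^{-2})$. The signs of these clauses are fair. Doob's inequality therefore gives, w.h.p. and uniformly in $i$,
$$Q(i)=Q(i_0)+\frac1n\sum_{l=i_0}^{i-1}r(l/n)\,Q(l)G-N(i)+o(n). \tag{9}$$
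The last $\eta n$ steps add an error $O(\eta n)$, since $\sum_jQ_j(i)=n-i$. Letting $\eta\to0$ slowly, we get (9) up to $i=n$.

**Violated clauses.** Phase 1 violates $\rho q_0^3n+o(n)$ clauses. By the clause counts and (4), the variables set in Phase 2 carry $2\rho(q_1^3-q_0^3)n+o(n)$ unit clauses in total.

Among the unit clauses which moved a counter, the satisfied ones outnumber the violated ones by exactly $\sum_jjN_j(n)$. The signs of the other unit clauses are independent and fair given all revealed data. So w.h.p. half of them, up to $o(n)$, are violated. Hence w.h.p.
$$V=\rho q_1^3n-\frac12\sum_jjN_j(n)+o(n). \tag{10}$$

**Passing to the limit.** Suppose that, for some $\varepsilon>0$ and infinitely many $n$, the event $V>(E+\varepsilon)n$ has probability at least $\varepsilon$. For each large such $n$, choose a run on which this event, (9), (10) and the estimate of the initial counts all hold.

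By (9), the rescaled paths $(Q/n,N/n)$ are within $o(1)$ of uniformly Lipschitz paths. By the Arzelà–Ascoli theorem, a subsequence converges uniformly. Write its limit as $\big(y(t),\int_{t_0}^ta\big)$. Then $a$ is a probability vector, and (9) gives $y'=r\,yG-a$ with the required initial value.

If $y_l(t)>0$, then for large $n$ level $l$ is occupied throughout a fixed neighbourhood of $t$. No lower level is chosen there, so $a_j=0$ in that neighbourhood for all $j<l$. The limit is therefore a trajectory. By (10) its cost is at least $E+\varepsilon$, a contradiction. □

## 6 Further Research

Our comparison is tightest for $\rho$ between 6 and 7, and either side of it might be improved. Phase 2 ignores the signs of a variable in longer clauses. Lemma 1 uses only the simplest level of the interpolation method, and the stronger form in [V26] may give better bounds. We do not know whether MAX-R3SAT admits polynomial time algorithms with ratios arbitrarily close to 1.

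## References

[A01] D. Achlioptas, Lower bounds for random 3-SAT via differential equations, *Theoret. Comput. Sci.* 265 (2001).

[AM12] D. Achlioptas and R. Menchaca-Méndez, Unsatisfiability bounds for random CSPs from an energetic interpolation method, *Proc. ICALP 2012*, LNCS 7391.

[BGT13] M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, *Ann. Probab.* 41 (2013).

[CF86] M.-T. Chao and J. Franco, Probabilistic analysis of two heuristics for the 3-satisfiability problem, *SIAM J. Comput.* 15 (1986).

[CGHS04] D. Coppersmith, D. Gamarnik, M. Hajiaghayi and G. B. Sorkin, Random MAX SAT, random MAX CUT, and their phase transitions, *Random Structures Algorithms* 24 (2004).

[D95] J. G. Dai, On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models, *Ann. Appl. Probab.* 5 (1995).

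[FK02] W. Fernandez de la Vega and M. Karpinski, 9/8-approximation algorithm for random MAX-3SAT, CS-Report 85245, University of Bonn, 2002.

[FK07] W. Fernandez de la Vega and M. Karpinski, 1.0957-approximation algorithm for random MAX-3SAT, *RAIRO Oper. Res.* 41 (2007), 95–103.

[FL03] S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, *J. Stat. Phys.* 111 (2003).

[H01] J. Håstad, Some optimal inapproximability results, *J. ACM* 48 (2001).

[I04] Y. Interian, Approximation algorithm for random MAX-kSAT, *Proc. SAT 2004*, LNCS 3542.

[MZ97] R. Monasson and R. Zecchina, Statistical mechanics of the random K-satisfiability model, *Phys. Rev. E* 56 (1997).

[PT04] D. Panchenko and M. Talagrand, Bounds for diluted mean-fields spin glass models, *Probab. Theory Related Fields* 130 (2004).

[V26] F. Vorobyev, An upper bound of 4.268 for the random 3-SAT satisfiability threshold, arXiv:2610.10599, 2026.

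[W95] N. C. Wormald, Differential equations for random processes and random graphs, *Ann. Appl. Probab.* 5 (1995).
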